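# Current status linear regression with sequential monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the regression parameter in the current status linear regression model can be estimated when each monitoring time may depend on the covariates and on earlier outcomes. The error distribution $F_0$ need not be smooth, or even continuous. The answer depends on the modulus of continuity $H$ of $\arcsin\sqrt{F_0}$. If this function is Lipschitz, we find the information bound over all monitoring schemes and attain it without knowing $F_0$. Otherwise estimation is faster than $\sqrt n$. Up to logarithmic factors, accuracy $\delta$ in dimension $k$ takes $k/H(\delta)^2$ subjects if $F_0$ is known. If $F_0$ is unknown it takes, in a local minimax sense,
$$\inf_{\delta\le w\le1}\Big\{\frac{kw^2}{\delta^2H(w)^2}+\frac1{H(w)^3}\Big\}$$
subjects. For $H(t)\asymp t^\alpha$ and fixed $k$, the corresponding errors are $n^{-1/(2\alpha)}$ and $n^{-(2+\alpha)/(6\alpha)}$. A single scheme attains the second bound for every $F_0$ and the first for every unimodal $F_0$. For log-concave errors it matches, up to logarithmic factors, the best estimate based on uncensored responses and a known $F_0$.

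## 1. Introduction

A response $Y$ is subject to current status censoring if one records only a monitoring time $T$ and the indicator $\Delta=1_{\{Y\le T\}}$. We study the linear model $Y=\beta_0'X+\varepsilon$ under this censoring, with an unknown error distribution $F_0$. In econometrics it appears as the binary choice model.

The efficiency theory for this model takes the distribution of $(T,X)$ as given; see Cosslett [8], Klein and Spady [14], and Murphy, van der Vaart and Wellner [18]. Groeneboom and Hendrickx [11] obtained $\sqrt n$-consistent and nearly efficient estimates of $\beta_0$ from score equations involving the nonparametric maximum likelihood estimator of $F_0$. Thus the cube root rate for $F_0$ does not affect the rate for $\beta_0$, although the two parameters are bundled. They also computed the information lost by not knowing $F_0$. In their Remark 2.1 they observed that the information is infinite already for uniform errors, and they left that case outside their theory.

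In many applications $T$ is a decision: a sacrifice time, a test dose, a bid in a survey, or the threshold of a sensor. One then wants to know how much current status data can reveal about $\beta_0$ under the best monitoring, and how much of this is lost because $F_0$ is unknown. We answer both questions, for every error distribution with a finite mean.

1. The best information is $\operatorname{Cov}(X)\cdot\operatorname{ess\,sup}f_0^2/\{F_0(1-F_0)\}$. When it is finite, nothing is lost asymptotically by not knowing the shape of $F_0$ (Theorem 4.1).
2. When it is infinite, not knowing $F_0$ can cost a power of $n$, because features of $F_0$ smaller than $n^{-1/3}$ cannot in general be found. We determine this cost up to logarithmic factors, in every dimension (Theorems 4.2–4.4).
3. Unimodality removes the cost. Under log-concavity, censoring itself costs only logarithmic factors (Theorems 4.3 and 5.1).

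Sequential designs for binary responses go back to Robbins and Monro [20]; see also Wu [21]. The closest result to Theorem 4.1 is that of Kipnis and Duchi [13], who find the efficiency bound for one-bit location estimation with a known symmetric log-concave density, under further regularity conditions. Theorem 4.1 can also be read as a current status analogue of adaptive estimation in the sense of Bickel [2].

Rates faster than $\sqrt n$ are known in noisy binary search and active learning [1, 4, 5, 12]. In those problems the response curve is steep at a prescribed level. Here every level of $F_0$ identifies $\beta_0$, so the scheme has to discover which level to use. It must do so from a response curve that is blurred by its own estimation error.

The description of rates by a Hellinger modulus is due to Donoho and Liu [9]. For uncensored data, finite-sample adaptation to the error distribution is studied by Compton and Valiant [7] for location and by Compton and Schramm [6] for regression. Two of our arguments adapt earlier ideas. The hidden perturbation in Theorem 4.4 follows the pricing lower bound of Kleinberg and Leighton [15], and Theorem 5.1 uses a reverse data processing inequality of the type proved by Pensia, Jog and Loh [19].

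Section 2 describes the model, and Section 3 the response curve at a preliminary estimate. Section 4 contains the main results, and Section 5 the comparison with uncensored data. The monitoring scheme is constructed in Section 6. A discussion follows in Section 7, and the proofs are in Section 8.

## 2. Model description

Let $(X_i,\varepsilon_i)$, $i\ge1$, be independent copies of $(X,\varepsilon)$. The covariate $X\in\mathbb R^k$ is independent of $\varepsilon$, which has distribution function $F_0$. A *scheme* chooses $T_i$ as a function of $X_i$, the earlier observations and external randomization, and then observes
$$\Delta_i=1_{\{\beta_0'X_i+\varepsilon_i\le T_i\}}.$$
Each subject is monitored once. When the scheme stops it reports an estimate $\hat\beta$. The independent sampling of [11] is a special case.

For a known constant $L\ge1$ we assume:

- **(A1)** $\|\beta_0\|\le1$ and $\mathbb E|\varepsilon|\le L$.
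- **(A2)** $\operatorname{Var}(a'X)\ge1/L$ and $\mathbb E(a'X)^4\le L$ for every unit vector $a$.

The distribution of $X$ is otherwise unknown and may be discrete. Its mean and covariance are $\mu$ and $\Sigma$. Positive constants $c,C$ depend only on $L$, and the target accuracy satisfies $0<\delta\le2^{-9}$.

Define
$$G=\arcsin\sqrt{F_0},\qquad H(t)=\sup_u\{G(u+t)-G(u)\},\qquad i(F_0)=4\sup_{t>0}\frac{H(t)^2}{t^2}.$$
If $i(F_0)<\infty$, then $F_0$ has a density $f_0$, and $i(F_0)$ is the essential supremum of $f_0^2/\{F_0(1-F_0)\}$ on $\{0<F_0<1\}$.

The function $H$ is nondecreasing and subadditive. Markov's inequality gives $G(4L)-G(-4L)\ge\pi/6$. Hence
$$H(\lambda t)\le\lceil\lambda\rceil H(t)\quad(\lambda,t>0),\qquad H(t)\ge t/(18L)\quad(0<t\le1).\tag{2.1}$$
To pass between $F_0$ and $G$ we use the following inequality. If $0\le g_1\le g\le g_2\le\pi/2$ and $\gamma=g_2-g_1$, then
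$$\tfrac17\gamma(\sin2g+\gamma)\le\sin^2g_2-\sin^2g_1\le2\gamma(\sin2g+\gamma).\tag{2.2}$$
Indeed, the middle term is the integral over $[g_1,g_2]$ of the concave function $\sin 2y$. Its maximum there lies between $\max(\sin2g,\sin\gamma)$ and $\sin2g+2\gamma$.

**Remark 2.1.** For normal and logistic errors $i(F_0)$ is finite. For uniform and exponential errors $H(t)\asymp t^{1/2}$ as $t\downarrow0$, and for gamma errors of shape $p<2$ we have $H(t)\asymp t^{p/2}$. If $F_0$ has an atom, $H$ is bounded away from zero.

## 3. Behavior of the response curve at a preliminary estimate

Fix $b\in\mathbb R^k$ and put $Z=(b-\beta_0)'X$. A subject monitored at $T=b'X+x$ has $\Delta=1$ with probability
$$F_b(x)=\mathbb EF_0(x+Z).$$
This is the function $F_\beta$ of [11, Section 3] for the present design. Let $G_b=\arcsin\sqrt{F_b}$.

A *reading* at $x$ is $\hat G(x)=\arcsin\sqrt{\bar\Delta}$, where $\bar\Delta$ is the mean outcome of $m$ new subjects monitored in this way. The Kullback–Leibler divergence between Bernoulli distributions with parameters $\sin^2g$ and $\sin^2g'$ is at least $-2\log\cos(g-g')\ge(g-g')^2$. So Chernoff's bound gives
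$$\mathbb P\{|\hat G(x)-G_b(x)|>y\}\le2e^{-my^2}.\tag{3.1}$$

Fix $\kappa=1/400$, a width $w>0$ and a height $h\in(0,1]$. A reading is *accurate* if its error is at most $\kappa h/16$. Put
$$D_j(x)=G_b(x+2^jw)-G_b(x-2^jw),$$
and let $\hat D_j(x)$ be the corresponding difference of readings.

**Definition 3.1.**

- The point $x$ is *regular* if $D_2(x)\ge\kappa h/4$ and $D_j(x)\le2^{j+4}h$ for all $j\ge2$.
- It *passes the test* if $\hat D_2(x)\ge\kappa h/2$ and $\hat D_j(x)\le2^{j+3}h$ for all $j\ge2$ with $2^jh\le1$.
- It is *steep* if $G(x+3w)-G(x-3w)\ge\kappa h$.
- The pair $(w,h)$ is *matched* if $H(w)/2<h\le H(w)$.

Regular points are those at which $b$ can be improved. Steepness is a property of $F_0$ alone. The next lemma connects both notions to the observable test.

**Lemma 3.1.** *There is a constant $\rho\in(0,1/2]$ such that the following holds when $\|b-\beta_0\|\le\rho w$ and the readings are accurate.*

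*(i) Every point that passes the test is regular.*

*(ii) If $(w,h)$ is matched, every steep point passes the test. At a point $x$ that is not steep we then have $|\hat G(x)-G(x)|\le2\kappa h$.*

## 4. Estimation of the regression parameter

### 4.1. A simple score step

Let $x$ be regular. Monitor $2m$ subjects at $T_i=b'X_i+x+V_i$, where the $V_i$ are independent and uniform on $[-6w,6w]$. The role of $V_i$ is similar to that of a special regressor [16]. The vectors
$$W_i=(X_{2i-1}-X_{2i})(\Delta_{2i-1}-\Delta_{2i})$$
have mean $\psi=2\operatorname{Cov}(X,\Delta)$. This is twice the untruncated population score of [11], whose Lemma 4.1 gives the sign property $(b-\beta_0)'\psi\ge0$. We need a quantitative form of that property.

Let $\hat\psi$ be the mean estimate of Lugosi and Mendelson [17, Theorem 1]. For $m\ge C\log(2/\eta)$ independent copies of a vector with covariance $\Gamma$, it satisfies
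$$\|\hat\psi-\psi\|\le C\big[\{\operatorname{tr}\Gamma+\|\Gamma\|\log(2/\eta)\}/m\big]^{1/2}\tag{4.1}$$
with probability at least $1-\eta$. Define
$$b^+=b-\frac{\theta w}{h\{\sin2\hat G(x)+h\}}\,\hat\psi.\tag{4.2}$$

**Lemma 4.1.** *After decreasing $\rho$ if necessary, there are constants $\theta>0$ and $c_0\in(0,1/2)$ with the following property. Suppose that $\|b-\beta_0\|\le t\le\rho w$, that $x$ is regular and that $\hat G(x)$ is accurate. If*
$$m\ge C\{k+\log(2/\eta)\}\frac{w^2}{t^2h^2},$$
*then $\|b^+-\beta_0\|\le(1-c_0)t$ with probability at least $1-\eta$.*

### 4.2. Efficient estimates

**Theorem 4.1.** *Let $k$, $F_0$ and the distribution of $X$ be fixed.*

*(i) [Information bound] Suppose $i(F_0)<\infty$. For $a\neq0$ put $v=\Sigma^{-1}a/(a'\Sigma^{-1}a)$. Let $\mathbb E_\tau$ refer to the parameter $\beta_\tau=\beta_0+\tau v$ and the errors $\varepsilon-\tau v'\mu$. For every scheme with $n$ subjects and every $M>0$,*
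$$\sup_{|\tau|\le M/\sqrt n}\mathbb E_\tau\min\{n(a'\hat\beta-a'\beta_\tau)^2,4M^2\}\ge\Big\{\frac{i(F_0)}{a'\Sigma^{-1}a}+\frac{\pi^2}{M^2}\Big\}^{-1}.$$

*(ii) [Asymptotic normality] There are schemes with $n$ subjects, depending only on $n,k,L$, such that under (A1)–(A2)*
$$\sqrt n(\hat\beta_n-\beta_0)\ \xrightarrow{d}\ N\big(0,\Sigma^{-1}/i(F_0)\big).$$
*The limit is zero if $i(F_0)=\infty$. Within (A1), the convergence also holds if $\beta_0$ varies with $n$ and $F_0$ is translated by amounts tending to zero.*

**Remark 4.1.** In the simulation model of [11], $X$ is uniform on $(0,2)$ and $f_0$ is the density $6y(1-y)$ rescaled to an interval of length $1/4$. Then
$$i(F_0)=16\sup_{0<y<1}\frac{36}{(3-2y)(1+2y)}=192.$$
The information is therefore $64$, against $6.59$ for the design used there. The supremum is approached at the ends of the support.

### 4.3. Sample size when the error distribution is known

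The remaining results are nonasymptotic, and $k$ and $F_0$ may depend on $\delta$. Put
$$N_1(\delta)=\frac{k}{H(\delta)^2},\qquad N_2(\delta)=\inf_{\delta\le w\le1}\Big\{\frac{kw^2}{\delta^2H(w)^2}+\frac1{H(w)^3}\Big\}.$$
Let $n(\delta)$ be the least number of subjects with which a scheme that knows $F_0$ can achieve $\mathbb P\{\|\hat\beta-\beta_0\|\le\delta\}\ge3/4$ for all $\|\beta_0\|\le1$.

**Theorem 4.2.** *Under (A1)–(A2),*
$$ck\sup_{\delta\le t\le1}\frac{\log(2t/\delta)}{H(t)^2}\ \le\ n(\delta)\ \le\ C\int_\delta^1\frac{k+\log\log(3t/\delta)}{H(t)^2}\,\frac{dt}t.$$

Bounding $H(t)^{-2}$ in the integral by means of the supremum shows that the two sides differ by a factor of at most $C\{\log\log(1/\delta)\}^2$. In particular, $n(\delta)$ equals $N_1(\delta)$ up to logarithmic factors. If $H(t)\asymp t^\alpha$ with $\alpha>0$, then $n(\delta)\asymp k\delta^{-2\alpha}$ without logarithms.

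### 4.4. Sample size when the error distribution is unknown

We call $F_0$ *unimodal* if it is convex to the left of some point and concave to the right of it. An atom at that point is allowed. The next two theorems are our main result.

**Theorem 4.3.** *Let $0<\eta\le1/4$ and $\ell=\log\{1/(\delta\eta)\}$. The scheme of Section 6 depends only on $k,L,\delta,\eta$. Under (A1)–(A2), the following statements hold together with probability at least $1-\eta$.*

*(i) [Accuracy] $\|\hat\beta-\beta_0\|\le\delta$.*

*(ii) [Arbitrary errors] The scheme uses at most $C\ell^6N_2(\delta)$ subjects.*

*(iii) [Unimodal errors] If $F_0$ is unimodal, the number of subjects is at most*
$$C(k+\ell^6)\int_\delta^1\frac{dt}{tH(t)^2}\ \le\ C\ell^7N_1(\delta).$$

The scheme is not told whether $F_0$ is unimodal. By (i), it gives a confidence ball of fixed radius that is valid without any shape or smoothness condition.

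Let $\mathcal N_n(F_0)$ consist of the distributions $\tilde F$ with first absolute moment at most $L+1$ whose functions $\tilde G$ and $\tilde H$ satisfy
$$\sup_u|\tilde G(u)-G(u)|\le n^{-1/3},\qquad \tilde H(t)\ge H(t)/5\quad\text{for all }t>0.$$
By Theorem 4.2, each of these distributions, if known, is at least as favorable as $F_0$, up to iterated logarithms.

**Theorem 4.4.** *Assume (A1)–(A2), and let $1\le n\le cN_2(\delta)$. For every scheme with $n$ subjects there are $\tilde F\in\mathcal N_n(F_0)$ and $\|\beta\|\le1$ such that*
$$\mathbb P_{\beta,\tilde F}\{\|\hat\beta-\beta\|>\delta\}\ge1/2.$$

Theorem 4.3, applied with $L+1$, gives the bound $C\ell^6N_2(\delta)$ throughout $\mathcal N_n(F_0)$. So $N_2(\delta)$ is the local minimax sample size at every $F_0$, up to logarithmic factors. Minimizing over $w$ gives the following special case.

**Corollary 4.1.** *If $H(t)\asymp t^\alpha$ on $(0,1]$, with $0<\alpha\le1$, then*
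$$N_1(\delta)\asymp k\delta^{-2\alpha},\qquad N_2(\delta)\asymp k\delta^{-2\alpha}+(k/\delta^2)^{3\alpha/(2+\alpha)}.$$

For fixed $k$ the optimal errors are therefore as follows, up to logarithmic factors.

| | $F_0$ known | $F_0$ unknown and unimodal | $F_0$ unknown (local minimax) |
|---|---|---|---|
| $H(t)\asymp t^\alpha$ | $n^{-1/(2\alpha)}$ | $n^{-1/(2\alpha)}$ | $n^{-(2+\alpha)/(6\alpha)}$ |
| $\alpha=1$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\alpha=1/2$ | $n^{-1}$ | $n^{-1}$ | $n^{-5/6}$ |

**Remark 4.2.** The loss disappears in high dimension. If $k\ge N_1(\delta)^{1/3}$, the choice $w=\delta$ gives $N_2(\delta)\le2N_1(\delta)$ for every $F_0$.

#### 4.4.1. Road map of the proofs

An interval of length $w$ on which $G$ rises by about $H(w)$ offers a slope $H(w)/w$. By Lemma 4.1, reducing an error $t$ by a constant factor on such an interval costs about $kw^2/\{t^2H(w)^2\}$ subjects.

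To find the interval one examines about $1/H(w)$ levels, each with about $1/H(w)^2$ subjects. This is the second term of $N_2$. For the lower bound, we smooth $G$ at scale $w$ and hide an atom at one of these levels. Unimodality prevents such hiding, and a number of readings polynomial in $\ell$ then suffices.

## 5. Comparison with uncensored data

**Theorem 5.1.** *Assume (A1)–(A2), and let $F_0$ have a log-concave density $f_0\le1/\delta$. Suppose that an estimate based on $F_0$ and $n$ uncensored pairs $(X_i,Y_i)$ satisfies $\mathbb P\{\|\hat\beta-\beta_0\|\le\delta\}\ge3/4$ for all $\|\beta_0\|\le1$. Then*
$$n\ge cN_1(\delta)/\log^2(1/\delta).$$

Log-concave distributions are unimodal. So the scheme of Theorem 4.3, with one binary outcome per subject and no knowledge of $F_0$, reaches the same accuracy with at most $Cn\log^9(1/\delta)$ subjects.

## 6. Construction of the monitoring scheme

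### 6.1. Two searches

Fix $b,w,h$. A search *visits* a sequence of points. At each of them it takes a reading and performs the test of Definition 3.1.

A *bisection for the level $\gamma$* starts from $[-R,R]$, where $R=4L/(\kappa h)^2$, and visits both endpoints. It then repeatedly visits the midpoint. The midpoint replaces the left endpoint if its reading is below $\gamma$, and the right endpoint otherwise. When the length is at most $w$, the bisection returns the left endpoint $x_\gamma$.

The **full search** runs a bisection for every multiple of $h/8$ in $[h/8,\pi/2-h/8]$.

The **quick search** runs a bisection for the levels $2^{-j}\pi/4\ge h/8$, $j\ge0$, and for their reflections about $\pi/4$. It then treats each pair of consecutive levels $\gamma<\gamma'$ with $x_\gamma<x_{\gamma'}$ as follows.

Put $A=h\sin(\gamma+\gamma')/4$, and begin by retaining the single cell $(x_\gamma,x_{\gamma'}]$. In each step, halve the retained cells. The *examined* cells are these halves and their neighbors of the same length. An examined cell outside $(x_\gamma,x_{\gamma'}]$ is given estimated mass zero. For every other examined cell, visit the endpoints and estimate its mass by the increment of $\sin^2\hat G$. Retain a half $Q$ if both of the following conditions hold.

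- **(R1)** Its estimated mass exceeds the smaller estimated mass of its two neighbors by at least $A/2$.
- **(R2)** For any two examined cells on the same side of $Q$, the estimated mass of the farther cell exceeds that of the nearer cell by at most $A/4$.

Stop when the cells are shorter than $w$.

At most four halves are retained in any step. For if there were five, the third and its two neighbors would lie strictly between the first and the fifth. Condition (R2) for the first and the fifth would then contradict (R1) for the third.

**Lemma 6.1.** *Suppose that $\|b-\beta_0\|\le\rho w$, that $(w,h)$ is matched and that all readings are accurate. Then the full search visits a steep point. If $F_0$ is unimodal, so does the quick search.*

### 6.2. The scheme

Start with $b=0$ and $t=1$. While $t>\delta$, carry out the following stage.

A *trial* consists of one of the two searches, a width $w=2^jt/\rho$ with $j\ge0$ and $2^jt\le1$, and a height $h\in[\delta/(36L),1]$ that is a power of two. There are $O(\ell^2)$ trials. Each reading uses $\lceil C_1\ell/h^2\rceil$ subjects, for a large constant $C_1$.

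The full search visits $O(\ell/h)$ points, the quick search visits $O(\ell^2)$ points, and each visit needs $O(\ell)$ readings. So a trial uses at most $B$ subjects, where $B=C\ell^3/h^3$ for the full search and $B=C\ell^4/h^2$ for the quick search. The *price* of the trial is
$$(k+\ell)\frac{w^2}{t^2h^2}+\ell^2B.\tag{6.1}$$

Run the trials in order of increasing price until one of them produces a point that passes the test. At that point apply (4.2), with $m$ as in Lemma 4.1 for the failure probability $\eta/(2J)$. Here $J=O(\ell)$ is the least integer with $(1-c_0)^J\le\delta$. Replace $(b,t)$ by $(b^+,(1-c_0)t)$.

If no trial succeeds, or if $t\le\delta$, stop and report $\hat\beta=b$.

## 7. Discussion

With sequential monitoring, the effect of an unknown $F_0$ depends on whether $i(F_0)$ is finite. If it is, even the asymptotic variance is the same as when $F_0$ is known up to translation. If it is not, the cube root resolution of current status data can change the exponent for $\beta_0$.

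Several limitations remain. We have not determined the exact logarithmic factors in Theorems 4.3 and 5.1, and the constants in Section 6 are chosen for the proofs and not for practical use. Theorem 4.4 concerns a neighborhood of $F_0$. It does not exclude a faster rate at $F_0$ itself, as the unimodal case shows. The schemes also need earlier outcomes to be available before later times are chosen. Finally, they may concentrate in a tail of $F_0$, so they rely heavily on the independence of $X$ and $\varepsilon$.

## 8. Appendix

### 8.1. Proof of Lemma 3.1

Part (i) follows from $|\hat D_j-D_j|\le\kappa h/8$ and, when $2^jh>1$, from $D_j\le\pi/2$.

For (ii), put $g=G(x+w)$ and $g_Z=\max\{g,G(x+Z)\}$. By (2.1), $0\le g_Z-g\le|Z|H(w)/w$. Define $\bar g\in[0,\pi/2]$ by $\sin\bar g=\|\sin g_Z\|_2$. Then $\cos\bar g=\|\cos g_Z\|_2$ and $G_b(x)\le\bar g$. By the triangle inequality in $L_2$,
$$(\sin\bar g-\sin g)^2+(\cos\bar g-\cos g)^2\le\mathbb E(g_Z-g)^2\le C\rho^2H(w)^2.$$
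Hence $\bar g-g\le C\rho H(w)$. The lower bound is symmetric. Since $H(w)<2h$, for small $\rho$ we obtain
$$G(x-w)-\kappa h/16\le G_b(x)\le G(x+w)+\kappa h/16\quad\text{for all }x.\tag{8.1}$$

At a steep point this gives $\hat D_2(x)\ge3\kappa h/4$. At every point, and for $j\ge2$, it gives
$$\hat D_j(x)\le(2^{j+1}+2)H(w)+\kappa h/4\le2^{j+3}h.$$
So steep points pass the test. At a point that is not steep, (8.1) gives $|\hat G(x)-G(x)|\le\kappa h+\kappa h/8$. ∎

### 8.2. Proof of Lemma 4.1

Write $d=b-\beta_0$, $s=\sin2G_b(x)+h$ and $\lambda=hs/w$. Regularity and (2.2) give
$$F_b(x+4w)-F_b(x-4w)\ge chs,\qquad F_b(x+y)-F_b(x-y)\le C(1+y/w)^2hs\quad(y\ge0).$$

We first transfer these bounds to $F_0$. For small $\rho$ we have $\mathbb P(|Z|\le w)\ge1/2$, so
$$F_0(x+y)-F_0(x-y)\le2\{F_b(x+y+w)-F_b(x-y-w)\}\le C(1+y/w)^2hs.\tag{8.2}$$
By (8.2), the event $|Z|>w$ contributes at most $Chs\,\mathbb EZ^2/w^2\le C\rho^2hs$ to $F_b(x+4w)-F_b(x-4w)$. For small $\rho$ it follows that
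$$F_0(x+5w)-F_0(x-5w)\ge chs.\tag{8.3}$$

Let $\Lambda(z)=\mathbb EF_0(x+V+z)$, so that $\mathbb E(\Delta\mid X)=\Lambda(Z)$. This function is absolutely continuous, with
$$\Lambda'(z)=\{F_0(x+z+6w)-F_0(x+z-6w)\}/(12w)\ge0.$$
By (8.3), $\Lambda'\ge c\lambda$ on $[-w,w]$. Using (8.2) to bound $\Lambda'$ when $|z|\le w$, and directly otherwise, we get
$$|\Lambda(z)-\Lambda(0)|\le C\lambda(|z|+z^2/w),\qquad|\Lambda(z)-F_b(x)|\le Chs(1+z^2/w^2).\tag{8.4}$$

By the monotonicity of $\Lambda$ and (A2),
$$d'\psi=\mathbb E(Z_1-Z_2)\{\Lambda(Z_1)-\Lambda(Z_2)\}\ge c\lambda\,\mathbb E(Z_1-Z_2)^21_{\{|Z_1|,|Z_2|\le w\}}\ge c\lambda\Big\{\frac{2\|d\|^2}L-\frac{C\|d\|^4}{w^2}\Big\}.$$
Thus, for small $\rho$,
$$d'\psi\ge c_2\lambda\|d\|^2,\qquad\|\psi\|\le C_2\lambda\|d\|,$$
with $c_2\le C_2$. The second bound follows from (8.4) and the Cauchy–Schwarz inequality.

Next, $\min\{F_b(x),1-F_b(x)\}\le s^2$ and $h\le s$. So (8.4) gives
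$$\mathbb P(\Delta_1\ne\Delta_2\mid X_1,X_2)\le Cs^2\{1+(Z_1^2+Z_2^2)/w^2\}.$$
Hence $\mathbb E(a'W_1)^2\le Cs^2$ for every unit vector $a$. By (4.1), with probability at least $1-\eta$,
$$\|\hat\psi-\psi\|\le Cs\big[\{k+\log(2/\eta)\}/m\big]^{1/2}.$$
The right side is an arbitrarily small multiple of $\lambda t$ if the constant in the condition on $m$ is large.

Since $\hat G(x)$ is accurate, $b^+=b-\theta'\hat\psi/\lambda$ for some $\theta'\in[\theta/2,2\theta]$. Take $\theta=c_2/(2C_2^2)$. Then
$$\|d-\theta'\psi/\lambda\|^2\le(1-2\theta'c_2+\theta'^2C_2^2)\|d\|^2\le(1-\theta c_2/2)t^2.$$
Define $c_0$ by $1-2c_0=(1-\theta c_2/2)^{1/2}$. For $m$ large enough that $2\theta\|\hat\psi-\psi\|/\lambda\le c_0t$, the lemma follows. ∎

### 8.3. Proof of Lemma 6.1

Suppose that no visited point is steep. By Lemma 3.1(ii), $|\hat G-G|\le2\kappa h$ at all visited points.

Markov's inequality gives $G(-R)\le\kappa h$ and $G(R)\ge\pi/2-\kappa h$. So the final interval $[x_\gamma,y]$ of a bisection satisfies $G(x_\gamma)\le\gamma+2\kappa h$ and $G(y)\ge\gamma-2\kappa h$. Since $x_\gamma$ is not steep,
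$$|G(x_\gamma)-\gamma|\le3\kappa h.\tag{8.5}$$
Choose $I=(u,u+w]$ with $G(u+w)-G(u)\ge h/2$. All points of its closure are steep, so none of them is visited.

*The full search.* One of its levels lies in $[G(u)+h/8,\,G(u+w)-h/8]$. By (8.5), the corresponding point $x_\gamma$ lies in $I$. This is a contradiction.

*The quick search.* By (8.5), the points $x_\gamma$ are ordered like their levels. The extreme levels are within $h/4$ of $0$ and $\pi/2$. Hence $I\subset(x_\gamma,x_{\gamma'})$ for two consecutive levels $\gamma<\gamma'$.

Put $s=\sin(\gamma+\gamma')$, so that $A=hs/4$. By symmetry we may suppose that $\gamma'=2\gamma\le\pi/4$. Since $5\kappa h\le\gamma/10$, we have $s/2\le\sin2g\le2s$ for all $g$ within $5\kappa h$ of $[\gamma,\gamma']$. Therefore $I$ has $F_0$-mass at least $A$, and every visited $z\in[x_\gamma,x_{\gamma'}]$ satisfies
$$|\sin^2\hat G(z)-F_0(z)|\le16\kappa A,\qquad F_0(z+3w)-F_0(z-3w)\le8\kappa A.\tag{8.6}$$

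Let $u_0$ be a mode. Sliding $I$ towards $u_0$, until its closure contains $u_0$, does not decrease its mass. By (8.6), it cannot touch $x_\gamma$ or $x_{\gamma'}$ on the way. Hence $u_0\in(x_\gamma,x_{\gamma'})$, and $u_0$ lies in the closure of an interval of length $w$ and mass at least $A$. By (8.6) again,
$$\text{no visited point of }[x_\gamma,x_{\gamma'}]\text{ is within }2w\text{ of }u_0.\tag{8.7}$$

We show by induction that the cell $Q=(p,q]$ containing $u_0$ is retained in every step. Its parent was retained, so $p$ and $q$ are visited. By (8.6), estimated masses have errors of at most $32\kappa A$. On either side of $Q$ the true masses decrease with the distance from $Q$, and this remains so when the outside cells are given mass zero. As $64\kappa\le1/4$, condition (R2) holds.

For (R1), let $\phi$ be the smaller of the right derivative of $F_0$ at $p$ and the left derivative at $q$. By unimodality, one neighbor of $Q$ has mass at most $\phi(q-p)$, and the density is at least $\phi$ throughout $Q$. By (8.7), $Q$ contains the interval of mass at least $A$ found above. So its mass is at least
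$$\phi(q-p)+A-\phi w\ \ge\ \phi(q-p)+A-8\kappa A,$$
where we used $\phi w\le F_0(p+w)-F_0(p)$ and (8.6). As $72\kappa\le1/2$, condition (R1) holds.

The search thus visits the endpoints of ever shorter cells containing $u_0$. This contradicts (8.7). ∎

### 8.4. Proof of Theorem 4.3

The total number of readings is at most $e^{C\ell}$. Apply (3.1) to each of them, conditionally on the past. For large $C_1$, they are all accurate with probability at least $1-\eta/2$.

Suppose that $\|b-\beta_0\|\le t$ at the start of a stage, and that the readings in that stage are accurate. Given $w_0\in[t,1]$, some available width satisfies $w_0\le w\le w_0/\rho$. By (2.1), some available height $h$ is matched to $w$. Lemmas 6.1 and 3.1 show that the full search with this pair produces a point that passes the test. Its price is at most
$$C\Big\{\frac{(k+\ell)w_0^2}{t^2H(w_0)^2}+\frac{\ell^5}{H(w_0)^3}\Big\}.$$
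So the first successful trial has price $P\le C\ell^5N_2(t)$. If $F_0$ is unimodal, the quick search with $w=t/\rho$ and a matched height also succeeds. In that case $P\le C(k+\ell^6)/H(t)^2$.

Each of the $O(\ell^2)$ trials that are run uses at most $P/\ell^2$ subjects, by (6.1). The score step uses at most $CP$. Hence the stage uses at most $CP$ subjects.

The selected point is regular by Lemma 3.1(i), whether or not its pair $(w,h)$ is matched. By Lemma 4.1, $\|b^+-\beta_0\|\le(1-c_0)t$, except with conditional probability $\eta/(2J)$. Induction over the $J$ stages proves (i).

The function $N_2$ is nonincreasing, as one sees by replacing $(\delta,w)$ by $(t,\max(w,t))$ for $t\ge\delta$. Summing over the stages gives (ii). For (iii), compare the sum over the geometric sequence of values $t$ with the integral, using (2.1). ∎

### 8.5. Proof of Theorem 4.2

*Upper bound.* Use the stages $t_j=(1-c_0)^j$, $0\le j<J$, with $w=t_j/\rho$. Since $F_0$ is known, we can choose a matched height and a steep point without sampling. Lemma 3.1, applied with exact readings, shows that this point is regular.

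Take one reading there and apply Lemma 4.1, allowing each of the two a failure probability of $1/\{16(J-j)^2\}$. These probabilities add up to less than $1/4$. Stage $j$ uses at most $C\{k+\log(J-j)\}/H(t_j)^2$ subjects, and summation gives the upper bound.

*Lower bound.* Let $2^9\delta\le t\le1$. The ball of radius $t$ about the origin contains a set $\mathcal B$ with pairwise distances greater than $2\delta$ and $|\mathcal B|\ge\{t/(2\delta)\}^k$. For any distribution $\mathbb Q$ of the data, Fano's inequality gives
$$\frac1{|\mathcal B|}\sum_{\beta\in\mathcal B}\mathbb P_\beta\{\|\hat\beta-\beta\|\le\delta\}\le\frac{\max_{\beta\in\mathcal B}\mathrm{KL}(\mathbb P_\beta\|\mathbb Q)+\log2}{\log|\mathcal B|}.\tag{8.8}$$

Put $h=H(t)/2$, and let $g(u)$ be the point of $[h,\pi/2-h]$ nearest to $G(u)$. Under $\mathbb Q$, run the same scheme, but let $\Delta_i=1$ with probability $\sin^2g(T_i)$. We have $\sin2g(T_i)\ge h$ and
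$$|G(T_i-\beta'X_i)-g(T_i)|\le R_ih,\qquad R_i=3+2|\beta'X_i|/t.$$
By (2.2), the $\chi^2$-divergence between the two conditional distributions of $\Delta_i$ is at most $16R_i^2(1+R_i)^2h^2$. This bounds their Kullback–Leibler divergence. The chain rule and (A2) give $\mathrm{KL}(\mathbb P_\beta\|\mathbb Q)\le CnH(t)^2$.

Since $\log|\mathcal B|\ge8\log2$, the average in (8.8) is at most $1/4$ when $n\le ck\log(2t/\delta)/H(t)^2$. For $\delta\le t<2^9\delta$, use the radius $2^9\delta$ and the subadditivity of $H$. This proves the lower bound. It uses no moment condition on $F_0$, and in particular it shows that
$$\text{the average in (8.8), with }t=2^9\delta,\text{ is at most }1/4\text{ if }n\le c_3k/H(\delta)^2.\tag{8.9}$$
∎

### 8.6. Proof of Theorem 4.4

Let $\tau_n=(c_4/n)^{1/3}$, where $c_4<(36L)^{-3}$ is a small constant. Take the constant of the theorem to be $c=\min(c_4/2,c_3/8)$, so that $\tau_n^{-3}\le N_2(\delta)/2$.

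Suppose first that $H(\delta)>\tau_n$. The choice $w=\delta$ gives $N_2(\delta)\le2k/H(\delta)^2$, and (8.9) proves the theorem with $\tilde F=F_0$.

Otherwise let $w$ be the largest of the numbers $\delta,2\delta,4\delta,\ldots$ that satisfies $w\le1$ and $H(w)\le\tau_n$. Put $\tau=H(w)$. By (2.1) and the choice of $c_4$ we have $2w\le1$, and so $H(2w)>\tau_n$. Using $2w$ in the definition of $N_2$, we find
$$N_2(\delta)\le\frac{8kw^2}{\delta^2\tau^2}.$$

Define
$$G^*(u)=\frac1w\int_0^wG(u+y)\,dy,\qquad F^*=\sin^2G^*.$$
Then $G(u)\le G^*(u)\le G(u+w)$. Hence $|G^*-G|\le\tau$, and the quantiles of $F^*$ and $F_0$ differ by at most $w$. In particular, $F^*$ has first absolute moment at most $L+1$. Moreover, $G^*$ has Lipschitz constant at most $\tau/w$. So (8.9) applies to $F^*$, and the average success probability over $\mathcal B$ under $F^*$ is at most $1/4$.

Let $r=\lfloor\pi/(4\tau)\rfloor$, and choose $u_0<\dots<u_r$ with $G^*(u_j)=\pi/8+j\tau$. For $1\le j\le r$, obtain $F_j$ from $F^*$ by moving the mass of $(u_{j-1},u_j]$ to its conditional mean. By Jensen's inequality this does not increase the first absolute moment.

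The corresponding function $G_j$ has a jump of size $\tau$, and $|G_j-G|\le2\tau\le n^{-1/3}$. Its modulus therefore satisfies
$$H_j(t)\ge\max\{\tau,H(t)-4\tau\}\ge H(t)/5.$$
Thus $F_j\in\mathcal N_n(F_0)$.

The functions $F_j$ and $F^*$ agree outside $(u_{j-1},u_j]$. Inside this interval they differ by at most $\tau$ and stay away from $0$ and $1$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{\beta,F^*}\|\mathbb P_{\beta,F_j})\le C\tau^2\,\mathbb E_{\beta,F^*}\#\{i\le n:T_i-\beta'X_i\in(u_{j-1},u_j]\}.$$
The intervals are disjoint, so the average of these divergences over $j$ is at most $Cn\tau^3\le Cc_4$. By the inequalities of Pinsker and Jensen, the success probability, averaged over $j$ and $\beta\in\mathcal B$, is at most $1/4+(Cc_4)^{1/2}$. This is at most $1/2$ for small $c_4$. ∎

### 8.7. Proof of Theorem 4.1

*Part (i).* All the distributions $\mathbb P_\tau$ are dominated by the one obtained by running the scheme with fair coin tosses as outcomes. Since $G$ is Lipschitz, the likelihood is Lipschitz in $\tau$ for fixed data. By Fubini's theorem, for almost every $\tau$ all its factors are almost surely differentiable at $\tau$.

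The score is then a sum of $n$ martingale differences. Given the past and $(X_i,T_i)$, the $i$th of them has variance at most $i(F_0)\{v'(X_i-\mu)\}^2$. So the Fisher information is at most $n\,i(F_0)/(a'\Sigma^{-1}a)$.

The van Trees inequality [10] bounds the Bayes quadratic risk from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. Use the squared cosine prior on $[-M/\sqrt n,M/\sqrt n]$, whose information is $n\pi^2/M^2$. Apply the inequality to the projection of $a'(\hat\beta-\beta_0)$ on this interval. As an estimate of $\tau$, this projection has error at most $\min\{|a'\hat\beta-a'\beta_\tau|,2M/\sqrt n\}$. This proves (i).

*Part (ii).* We write $\tilde O$ for bounds up to powers of $\log n$. The scheme has three phases.

First run the scheme of Theorem 4.3 with $\delta=n^{-2/5}$ and $\eta=1/n$, stopping it after at most $n^{9/10}$ subjects. Since $N_2(\delta)\le Ck\delta^{-2}$, it returns $b$ with $\|b-\beta_0\|\le n^{-2/5}$, with probability tending to one.

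Next let $\sigma=1/\log n$, let $V$ be standard normal, and put $\Lambda(u)=\mathbb EF_0(u+\sigma V)$. The first two derivatives of $\Lambda$ are $\tilde O(1)$, and $\Lambda'(u)=\mathbb E\{VF_0(u+\sigma V)\}/\sigma$. For each $u$ in a grid of mesh $n^{-1/20}$ in $[-\log n,\log n]$, monitor $\lceil n^{4/5}\rceil$ subjects at $T=b'X+u+\sigma V$.

Let $\hat\Lambda(u)$ and $\hat\Lambda'(u)$ be the sample means of $\Delta$ and $V\Delta/\sigma$. Their biases and standard deviations are $\tilde O(n^{-2/5})$. By Chebyshev's inequality and a union bound, all their errors are at most $n^{-1/3}$ with probability tending to one. The same holds for the sample mean $\hat\mu$ and sample covariance $\hat\Sigma$ of the covariates in this phase. From now on we condition on outcomes of the first two phases with these properties.

Put $S=\Lambda'/\{\Lambda(1-\Lambda)+\sigma\}^{1/2}$, and let $\hat u$ maximize its plug-in estimate over the grid. Since $S'=\tilde O(1)$,
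$$S(\hat u)\ge\max_{|u|\le\log n}S(u)-o(1).$$
For continuity points $x<y$ of $F_0$,
$$\int_x^yS(u)\,du=\int_{\Lambda(x)}^{\Lambda(y)}\frac{dp}{\{p(1-p)+\sigma\}^{1/2}}\longrightarrow2\{G(y)-G(x)\}.$$
Hence $\liminf S(\hat u)^2\ge i(F_0)>0$. In particular, $1/\Lambda'(\hat u)=\tilde O(1)$.

Put $v_n=\Lambda(\hat u)\{1-\Lambda(\hat u)\}/\Lambda'(\hat u)^2$, so that $v_n\le S(\hat u)^{-2}$. If $i(F_0)<\infty$, Jensen's inequality gives $\Lambda'\le\{i(F_0)\Lambda(1-\Lambda)\}^{1/2}$. So $v_n\to1/i(F_0)$ in all cases.

Finally, monitor the remaining $m=n-o(n)$ subjects at $T=b'X+\hat u+\sigma V$, and define
$$\hat\beta_n=b-\frac1m\sum_{i=1}^m\xi_i,\qquad\xi_i=\frac{\hat\Sigma^{-1}(X_i-\hat\mu)\{\Delta_i-\hat\Lambda(\hat u)\}}{\hat\Lambda'(\hat u)}.$$
A Taylor expansion gives $\operatorname{Cov}(X,\Delta)=\Lambda'(\hat u)\Sigma(b-\beta_0)+\tilde O(n^{-4/5})$. Also $(\mu-\hat\mu)\{\mathbb E\Delta-\hat\Lambda(\hat u)\}=O(n^{-2/3})$. Consequently,
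$$\mathbb E\xi_i=b-\beta_0+\tilde O(n^{-2/3}),\qquad\operatorname{Cov}(\xi_i)=v_n\Sigma^{-1}+o(1),\qquad\mathbb E\|\xi_i\|^4=\tilde O(1).$$
The conclusion follows from Lyapunov's theorem, or from Chebyshev's inequality if $i(F_0)=\infty$. All the bounds are uniform in $\beta_0$, and translations of $F_0$ that tend to zero change none of the limits. ∎

### 8.8. Proof of Theorem 5.1

Let $t=2^9\delta$, $f_z=f_0(\cdot-z)$ and $h_z=(1+|z|/t)H(t)$. By (2.1), $h_z\ge H(|z|)$ and $h_z\ge c\delta$. Write $P_z$ for the distribution with density $f_z$.

By log-concavity, $f_z/f_0$ is monotone. So, for $0<y\le1$, the set $E_y=\{f_z>(1+y)f_0\}$ is a half-line, up to a set on which both densities vanish. Therefore
$$\frac y4P_z(E_y)^{1/2}\le P_z(E_y)^{1/2}-P_0(E_y)^{1/2}\le h_z.$$
It follows that
$$\int_{\{f_z>f_0\}}\big(\sqrt{f_z}-\sqrt{f_0}\big)^2\le\int_0^12y\,P_z(E_y)\,dy\le\int_0^12y\min\Big(1,\frac{16h_z^2}{y^2}\Big)dy\le Ch_z^2\log(1/\delta).$$
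Interchanging the two densities gives the same bound on $\{f_z<f_0\}$.

We next bound the tails of $f_0$. By Markov's inequality, $f_0(y_0)\ge1/(8L)$ for some $|y_0|\le2L$. Let $|y|\ge6L$. Between $y/2$ and $y$ the density is at least $\min\{f_0(y),1/(8L)\}$, while the mass there is at most $2L/|y|$. This forces $f_0(y)\le4L/y^2$. Hence $f_0(y)\le C/\{\delta(1+y^2)\}$ for all $y$.

Put
$$q(y)=(1-\delta^2)f_0(y)+\frac{\delta^2}{\pi(1+y^2)}.$$
Then $f_z/q\le C\delta^{-3}(1+z^2)$ and $\int(\sqrt{f_0}-\sqrt q)^2\le2\delta^2$. For any densities $p$ and $q$, Birgé and Massart [3, Lemma 5] show that
$$\mathrm{KL}(p\|q)\le\big(2+\log\|p/q\|_\infty\big)\int(\sqrt p-\sqrt q)^2.$$
Combining these bounds with (A2), we obtain for $\|\beta\|\le t$ that
$$\mathbb E\,\mathrm{KL}(f_{\beta'X}\|q)\le CH(\delta)^2\log^2(1/\delta).$$
Now apply (8.8) to the uncensored data, with $\mathbb Q$ the distribution under which the $Y_i$ have density $q$ and are independent of the $X_i$. A success probability of $3/4$ requires $nH(\delta)^2\log^2(1/\delta)\ge ck$. ∎

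## References

[1] Balcan, M.-F., Broder, A. and Zhang, T. (2007). Margin based active learning. *Proc. COLT*.

[2] Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

[3] Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* **4**, 329–375.

[4] Burnashev, M. V. and Zigangirov, K. Sh. (1974). An interval estimation problem for controlled observations. *Probl. Inf. Transm.* **10**, 223–231.

[5] Castro, R. M. and Nowak, R. D. (2008). Minimax bounds for active learning. *IEEE Trans. Inform. Theory* **54**, 2339–2353.

[6] Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

[7] Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.

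[8] Cosslett, S. R. (1987). Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models. *Econometrica* **55**, 559–585.

[9] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

[10] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

[11] Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. *Ann. Statist.* **46**, 1415–1444. arXiv:1601.00202.

[12] Karp, R. M. and Kleinberg, R. (2007). Noisy binary search and its applications. *Proc. SODA*.

[13] Kipnis, A. and Duchi, J. C. (2022). Mean estimation from one-bit measurements. *IEEE Trans. Inform. Theory* **68**. arXiv:1901.03403.

[14] Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* **61**, 387–421.

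[15] Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: bounds on regret for online posted-price auctions. *Proc. FOCS*.

[16] Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics* **97**, 145–177.

[17] Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* **47**, 783–794.

[18] Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. *Math. Methods Statist.* **8**, 407–425.

[19] Pensia, A., Jog, V. and Loh, P.-L. (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inform. Theory* **70**, 389–414.

[20] Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22**, 400–407.

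[21] Wu, C. F. J. (1985). Efficient sequential designs with binary data. *J. Amer. Statist. Assoc.* **80**, 974–984.
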